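# ERIC is uniformly consistent where no BIC-type criterion is: group SCAD and MCP in Gaussian logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended regularized information criterion (ERIC) differs from the Bayesian information criterion (BIC) in that its charge per coefficient depends on the tuning parameter. We show that this dependence can achieve what no deterministic charge can. The setting is logistic regression with at most $n^{1-c}$ standard Gaussian covariates in groups of size $d=n^{\kappa+o(1)}$, $\kappa>0$. There are $s$ relevant groups with norms of order $\sqrt d$, and the group SCAD or MCP objective is optimized globally. ERIC is uniformly selection-consistent above a sharp sample size threshold, which is $(\pi/\sqrt3)\,ds^{3/2}$ for equal group norms, and it fails below that threshold. If $\kappa<1/2$ and there are enough candidate groups, every criterion with a deterministic charge fails somewhere in the range where ERIC succeeds. If $\kappa>1/2$, one such criterion succeeds throughout. The obstruction is a nearly discontinuous rise of the deviance where the maximum likelihood estimate begins to exist. We find the exact order of this rise and of the charge needed to overcome it. In particular, the consistency of BIC is not monotone in the sample size.

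**Keywords** Bayesian information criterion, group selection, logistic regression, minimal penalty, separation

**MSC(2010)** 62J12, 62J07, 60D05

## 1 Introduction

Concave group penalties such as the group SCAD and group MCP (see [9]) select the right groups only when they are well tuned. A common tuning rule minimizes the deviance plus a fixed charge for each selected coefficient. BIC, the extended BIC [5] and the generalized information criterion (GIC) of Fan and Tang [6] all have this form. Hui et al. [10] proposed ERIC, whose charge decreases with the tuning parameter.

Li, Wu and Jin [12] adapted ERIC to generalized linear models in which both the number and the size of the groups diverge. They concluded that it is consistent more widely than BIC. Two questions remain. First, their argument against BIC shows only that an upper bound on its error probability does not vanish. It leaves open whether BIC, or a better fixed charge, would do as well as ERIC. Second, their Condition 3 bounds the variance function away from zero, which excludes logistic regression. This exclusion matters, because their signal condition forces the true coefficient vector to diverge in norm as the groups grow.

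Other consistency results for logistic regression [2, 5, 6, 11] also rely on well-conditioned Fisher information or on strong restrictions on that norm. More is known for a single model. Candès and Sur [3] found the phase transition for existence of the maximum likelihood estimate (MLE) at bounded signal strength. Sur and Candès [15] showed that likelihood ratios are inflated by a constant factor at a fixed distance from it. For arbitrary signal strength, Chardon et al. [4] located the transition up to constant factors and obtained optimal risk bounds beyond it. These results do not describe the likelihood at a vanishing distance from the transition, which is where ERIC and BIC turn out to differ.

We answer both questions for standard Gaussian covariates, equal groups of polynomially growing size, comparable signal norms and global optimizers.

- ERIC is consistent above a sharp threshold $n_1$, far below the sample size $n_0$ at which the true-model MLE begins to exist. It remains consistent through the critical window around $n_0$.
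- At $n=(1+\delta)n_0$ with $p_0^{-1/2}\ll\delta\ll1$, a true model with $p_0$ coefficients has deviance of order $p_0\log\log(1/\delta)/\log(1/\delta)$. Yet $2\delta p_0$ noise covariates reduce the deviance to zero. We determine the resulting minimal charge up to constants.
- For groups smaller than $n^{1/2-c}$, and with enough candidate groups, this charge is too large to be used throughout the range above $n_1$. No deterministic charge then matches ERIC. The exponent $1/2$ is sharp.

Our reduction to random cones follows [3]. We also use the rotational invariance exploited in [15, 16], and the idea of Goldstein et al. [7] of deriving a central limit theorem for conic intrinsic volumes from the Steiner formula.

Section 2 defines the estimators and criteria. Section 3 finds the range of consistency of ERIC, and Section 4 gives the lower bounds for BIC-type criteria. Section 5 is a discussion. All proofs are in Appendix A.

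## 2 Group-penalized likelihood functions

### 2.1 Estimators and penalty functions

We observe $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$. The covariates form $g$ groups of size $d$, and $\beta_j$ is the $j$-th block of $\beta$. The negative log-likelihood is
$$L(\beta)=\sum_{i=1}^n f(y_ix_i^{\mathrm T}\beta),\qquad f(t)=\log(1+e^{-t}).$$
For a set $\alpha$ of groups, let $L_\alpha$ be the infimum of $L$ over vectors supported in $\alpha$. We say that $\alpha$ *separates* if some such vector has $y_ix_i^{\mathrm T}\beta>0$ for all $i$. This is equivalent to $L_\alpha=0$.

As in [12, (2.3)], the objective is
$$F_\lambda(\beta)=L(\beta)+n\sum_{j=1}^g\rho(\|\beta_j\|;\sqrt d\lambda,a).\tag{2.1}$$
Here $\rho(0;\mu,a)=0$ and $a$ is fixed. For SCAD, $\rho'(t;\mu,a)=\min\{\mu,(a\mu-t)_+/(a-1)\}$ with $a>2$. For MCP, $\rho'(t;\mu,a)=(\mu-t/a)_+$ with $a>1$. Put $\bar a=a+1$ for SCAD and $\bar a=a$ for MCP. Every group with $\|\beta_j\|\ge a\sqrt d\lambda$ pays the maximal penalty
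$$P_\lambda=n\bar ad\lambda^2/2.$$

Because the penalty is bounded, the infimum of (2.1) may be approached at infinity. We therefore admit each separating set $\alpha$ as a candidate with support $\alpha$, loss $0$ and objective value $P_\lambda|\alpha|$. A *fit* at $\lambda$ is a global minimizer among all vectors and these candidates. Fits exist almost surely by Lemma A.1.

### 2.2 Information criteria

For a fit at $\lambda\in(0,1]$ with loss $\hat L$ and support $\hat\alpha$, define
$$\mathrm{ERIC}_\nu=2\hat L+2\nu d|\hat\alpha|\log(1/\lambda),\qquad \mathrm{GIC}(\omega_n)=2\hat L+\omega_nd|\hat\alpha|.$$
The first is [12, (2.4)], with $\lambda$ multiplied by $n$ as prescribed there for concave penalties. In the second, $\omega_n>0$ is deterministic, and we call such a criterion *BIC-type*. BIC has $\omega_n=\log n$.

A criterion *succeeds* if some fit with the true support has a smaller value than every fit with another support. It *fails* if some fit with another support has a smaller value than every fit with the true support. We write w.h.p. for "with probability tending to one".

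## 3 Selection consistency

Let $\beta^0$ be the true parameter and $\alpha_0$ its support. Write
$$s=|\alpha_0|,\quad p_0=sd,\quad R=\|\beta^0\|,\quad b=\min_{j\in\alpha_0}\|\beta^0_j\|,\quad L_0=L_{\alpha_0}.$$

**Condition 1.** The observations are independent, $x_i\sim N(0,I_p)$, and $\mathrm P(y_i=1\mid x_i)=1/(1+e^{-x_i^{\mathrm T}\beta^0})$.

**Condition 2.** $\log g/\log n\to\kappa_1$ and $\log d/\log n\to\kappa_2$, where $\kappa_2>0$ and $\kappa_1+\kappa_2<1$.

**Condition 3.** $s\ge1$, and $M_1\sqrt d\le\|\beta^0_j\|\le M_2\sqrt d$ for $j\in\alpha_0$, where $0<M_1<M_2$ are constants.

**Remark 3.1.** Condition 2 is that of [12] with equal, diverging group sizes. Condition 3 adds an upper bound to their Condition 4. The results hold along every sequence of parameters satisfying their hypotheses, so they are uniform in $\beta^0$.

For a symmetric random variable $\zeta$ and an independent $Z\sim N(0,1)$, let
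$$\psi(\zeta)=\min_{\tau>0}\frac{\mathrm E|Z+\tau\zeta|^3}{3\sqrt{2\pi}\,\tau}.\tag{3.1}$$
For standard normal $\zeta$, the minimum is at $\tau^2=1/2$ and equals $\sqrt3/\pi$. Let $\psi_0$ be its value for standard logistic $\zeta$. Define
$$n_1=\frac{\pi}{\sqrt3}\,\frac{p_0R}{b},\qquad n_0=\frac{p_0R}{\psi_0},\qquad \delta_n=\frac n{n_0}-1.$$
Thus $n_1\asymp ds^{3/2}$ and $n_0\asymp(ds)^{3/2}\gg n_1$.

**Lemma 3.2.** *Assume Conditions 1–3 and $n\ge(1+\varepsilon)n_1$ for a fixed $\varepsilon>0$. There are constants $\eta,c_*>0$ such that, for each fixed $c>0$, w.h.p.:*

(a) *every fit with $\lambda\ge c/\sqrt{p_0}$ and $\hat L\le\eta n$ has support $\alpha_0$;*

(b) *every fit at $\lambda_*=c_*/\sqrt{p_0}$ has support $\alpha_0$ and loss $L_0$.*

**Theorem 3.3.** *Assume Conditions 1–3 and $n\ge(1+\varepsilon)n_1$ for a fixed $\varepsilon>0$. For every fixed $\nu>0$, $\mathrm{ERIC}_\nu$ succeeds w.h.p.*

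The constant in $n_1$ cannot be lowered.

**Theorem 3.4.** *Assume Conditions 1–3 and $n\le(1-\varepsilon)n_1$ for a fixed $\varepsilon>0$. Then $\mathrm{ERIC}_\nu$, for each fixed $\nu>0$, and every BIC-type criterion fail w.h.p. If $\bar a\le4.8$, then w.h.p. no fit at any $\lambda>0$ has support $\alpha_0$.*

**Remark 3.5.** The last assertion covers SCAD with $a=3.7$ and MCP with $a=3$. When $\alpha_0$ separates, the selected fit may lie at infinity, and Theorem 3.3 concerns only its support. Theorem 3.4 is a limit for (2.1), not for all procedures; compare the marginal method of [13].

## 4 Lower bounds for BIC-type criteria

We first describe the deviance just above $n_0$.

**Theorem 4.1.** *Assume Conditions 1–3, $\delta_n\to0$ and $\delta_n\sqrt{p_0}\to\infty$. Put*
$$\varphi_n=\frac{\log\log(1/\delta_n)}{\log(1/\delta_n)}.$$
*There are constants $c,C>0$ such that $cp_0\varphi_n\le L_0\le Cp_0\varphi_n$ w.h.p. For any nonrandom set $T$ of at least $2\delta_ns$ irrelevant groups, $L_{\alpha_0\cup T}=0$ w.h.p.*

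The ratio of this deviance to the number of added coefficients gives the minimal charge.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that $g\ge2s$, and put*
$$\omega_n^*=\frac{\varphi_n}{\delta_n+1/s}.$$
*There are constants $c,C>0$ such that w.h.p. $\mathrm{GIC}(\omega_n)$*

(a) *fails if $\omega_n\le c\,\omega_n^*$;*

(b) *succeeds if $\omega_n\ge C\omega_n^*$ and $\omega_n=o(n/p_0)$.*

**Corollary 4.3.** *Assume Conditions 1–3, $\kappa_2<2/3$, $g\ge2s$ and $n\ge(1+\varepsilon)n_1$ for a fixed $\varepsilon>0$. Put*
$$\delta_n^*=\frac{\log\log\log n}{\log n\,\log\log n}.$$
*There are constants $c,C>0$ such that w.h.p. BIC*

(a) *succeeds if $\delta_n\sqrt{p_0}\to-\infty$;*

(b) *fails if $\delta_n\sqrt{p_0}\to\infty$ and $\delta_n\le c\,\delta_n^*$;*

(c) *succeeds if $\delta_n\ge C\delta_n^*$.*

As observations are added, BIC is therefore right, then wrong, then right again. For smaller groups, no other charge repairs this without failing elsewhere.

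**Theorem 4.4.** *Assume Conditions 1–2 with $\kappa_1>2(1-\kappa_2)/3$. Fix $\varepsilon>0$, and let $\mathcal B_n$ be the set of $\beta^0$ satisfying Condition 3 and $n\ge(1+\varepsilon)n_1$.*

(a) *If $\kappa_2<1/2$, then for every deterministic sequence $\omega_n>0$,*
$$\sup_{\beta^0\in\mathcal B_n}\mathrm P\{\mathrm{GIC}(\omega_n)\text{ fails}\}\to1,\qquad\text{whereas}\qquad\inf_{\beta^0\in\mathcal B_n}\mathrm P\{\mathrm{ERIC}_\nu\text{ succeeds}\}\to1$$
*for every fixed $\nu>0$.*

(b) *If $\kappa_2>1/2$, then $\mathrm{GIC}(\omega_n)$ with $\omega_n=(n/d)^{1/3}/\log n$ succeeds w.h.p., uniformly over $\mathcal B_n$.*

**Remark 4.5.** In (a), $\omega_n$ may depend on $n,g,d,M_1,M_2$ and $\varepsilon$. The condition on $\kappa_1$ ensures that $s$ is limited by the sample size and not by $g$. ERIC escapes the obstruction because noise groups enter only at small $\lambda$, and lowering $\lambda$ raises the charge on all $p_0$ true coefficients.

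## 5 Discussion

In the model studied here, ERIC needs no lower bound on the variance function, and its range of consistency is determined up to a factor $1+o(1)$ in the sample size. Theorem 4.4 gives a precise sense in which it is consistent more widely than BIC-type criteria, as Li, Wu and Jin proposed. The reason in this setting is the approach to separation.

The results are asymptotic and concern global optimizers. They do not cover local solutions or correlated designs. The lower bounds of Section 4 do not address data-dependent charges or penalties that are nonlinear in the model size. The boundary cases $n/n_1\to1$ and, in Theorem 4.4, $\kappa_2=1/2$ remain open.

## Appendix A

Conditions 1–3 are assumed throughout. The positive constants $c,C$ may change from line to line, and we pass to subsequences when distinguishing cases. We repeatedly use $\log g=o(d)$, $p\log n=o(n)$ and $R\asymp\sqrt{p_0}$.

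Let $A$ have rows $y_ix_i^{\mathrm T}$, and let $A_\alpha$ consist of the columns in $\alpha$. Since $p=o(n)$, w.h.p. $\|A\|_{\rm op}^2=(1+o(1))n$. With $H(u)=-u\log u-(1-u)\log(1-u)$,
$$f(t)=\max_{0\le u\le1}\{H(u)-ut\}.\tag{A.1}$$
The maximizer is the *residual* $u=-f'(t)=1-e^{-f(t)}$. It satisfies $u\le f(t)$ and $u^2\le0.41f(t)$, because $\max_{x>0}(1-e^{-x})^2/x<0.41$.

### Appendix A.1 Properties of fits

For a fit with objective value $\hat F$, define $D\ge0$ by $\hat F=\hat L+P_\lambda|\hat\alpha|-D$.

**Lemma A.1.** *Almost surely, fits exist for all $\lambda$, and the MLE exists in every nonseparating model. There is $\eta_0>0$ such that w.h.p. every fit with $\hat L\le\eta_0n$ satisfies*
$$D\le C\hat L\{d|\hat\alpha|+(\hat L+1)\log n\}/n,\tag{A.2}$$
$$\hat L/2+P_\lambda|\hat\alpha|\le\hat F\le\min_\alpha\{L_\alpha+P_\lambda|\alpha|\}\le n\log2.\tag{A.3}$$

*Proof.* An unbounded minimizing sequence has a limiting direction $\beta\ne0$ with $A\beta\ge0$. Let $\alpha$ be its support. Then $\inf F_\lambda\ge P_\lambda|\alpha|$. By general position, the rows of $A_\alpha$ orthogonal to $\beta$ are linearly independent, so a small perturbation of $\beta$ shows that $\alpha$ separates. Hence a fit exists. The same argument applies to the MLE.

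The upper bounds on $\hat F$ hold for every fit by definition. A fit at infinity has $\hat L=D=0$, so consider a finite fit with residual vector $u$. Both penalties satisfy $\rho(\infty)-\rho(t)\le\bar a\rho'(t)^2/2$. Stationarity in the nonzero groups therefore gives
$$D\le\bar a\|A_{\hat\alpha}^{\mathrm T}u\|^2/(2n).\tag{A.4}$$

Let $X$ be the design matrix. There are at most $(2en/m)^m$ vectors $v\in\{0,\pm1\}^n$ with $m$ nonzero entries. Chi-square tails and a union bound show that w.h.p., for all such $v$ and all $m$ and $\alpha$,
$$\|X_\alpha^{\mathrm T}v\|^2\le Cm\{d|\alpha|+m\log(en/m)\}.$$
Take $m=\lceil\hat L\rceil$. Since $\|u\|_1\le\hat L$, the vector $u$ is a convex combination of $0/1$ vectors with at most $m$ ones. If $\hat L<1$, the same holds for $u/\hat L$. Thus
$$D\le C\hat L\{d|\hat\alpha|+m\log(en/m)\}/n.$$
This proves (A.2). It also gives $D\le\hat L/2$ for small $\eta_0$, which proves (A.3). □

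### Appendix A.2 Reduction to random cones

Write $y_i=\operatorname{sign}(x_i^{\mathrm T}\beta^0+\xi_i)$ with standard logistic $\xi_i$. Fix a model $\alpha$. Let $\sigma=1$ if $\alpha\supseteq\alpha_0$, and $\sigma=\|\beta^0_{\alpha_0\setminus\alpha}\|$ otherwise. Put
$$r=\|\beta^0_\alpha\|/\sigma,\qquad N_\alpha=n/r,\qquad q=d|\alpha|-1,\qquad U=A_\alpha\beta^0_\alpha/\sigma.$$
In this subsection $r\ge1$. In an orthonormal basis of the complement of $\beta^0_\alpha$, the rest of $A_\alpha$ is an $n\times q$ standard Gaussian matrix $G$, independent of $U$.

The $U_i$ are independent with density $(2/r)\phi(t/r)\mathrm P(\zeta\le t)$, where $\phi$ is the standard normal density. Here $\zeta=\xi$ if $\alpha\supseteq\alpha_0$. Otherwise $\zeta=Z'+\xi/\sigma$, with $Z'$ standard normal and independent of $\xi$. In the latter case $\psi(\zeta)\ge\sqrt3/\pi$ by Jensen's inequality, and $\psi(\zeta)\to\sqrt3/\pi$ since $\sigma\ge b\to\infty$.

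Let $\psi=\psi(\zeta)$, and let $\tau$ be the minimizer in (3.1). It stays in a compact subset of $(0,\infty)$. Take an independent $z\sim N(0,I_n)$ and set $v=(z-\tau U)_+$. Since $\mathrm P(\zeta\le t)\le Ce^{t/2}$,
$$\mathrm E[e^{c(|z_1|+|U_1|)};v_1>0]+\mathrm Ee^{-U_1/8}+\mathrm Ee^{-U_1/4}\le C/r.\tag{A.5}$$
Replacing $\phi(t/r)$ by $\phi(0)$ and using Fubini's theorem gives, for each fixed $j\ge1$,
$$r\,\mathrm Ev_1^j=\frac{\mathrm E|Z+\tau\zeta|^{j+1}}{(j+1)\sqrt{2\pi}\,\tau}+O(r^{-2}),\qquad r\,\mathrm E(U_1v_1)=O(r^{-2}).\tag{A.6}$$
The second relation is the first-order condition for $\tau$. In particular, $r\,\mathrm Ev_1^2=\psi+O(r^{-2})$.

For $\alpha\supseteq\alpha_0$, write $N=N_\alpha=n/R$, so that $\psi_0N=(1+\delta_n)p_0$. By (A.5) and Chebyshev's inequality, w.h.p.
$$\sum_ie^{-U_i/8}\le CN,\qquad\text{and hence}\qquad L_0\le L(\beta^0)\le CN,\quad\|(1-U)_+\|^2\le CN.\tag{A.7}$$

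**Lemma A.2.** *Consider a nonrandom sequence of models and levels $J\in(0,\infty]$ such that*
$$\frac{q-\psi N_\alpha+n\mathrm E(v_1-J)_+^2}{\sqrt q+\sqrt{N_\alpha}+N_\alpha/r^2}\to\infty.$$
*Then w.h.p. every nonzero $u\ge0$ with $A_\alpha^{\mathrm T}u=0$ has $\|u\|_\infty>J\|u\|/\sqrt q$. If $J=\infty$, then $\alpha$ separates w.h.p.*

*Proof.* Gordon's escape theorem [8] says that $\ker G^{\mathrm T}$ misses a closed subset $\mathcal S$ of the unit sphere w.h.p. if $\sqrt q-\mathrm E_z\sup_{u\in\mathcal S}z^{\mathrm T}u\to\infty$. Apply it conditionally on $U$ to
$$\mathcal S=\{u\ge0:\ \|u\|=1,\ U^{\mathrm T}u=0,\ \|u\|_\infty\le J/\sqrt q\}.$$
On this set,
$$z^{\mathrm T}u\le v^{\mathrm T}u=\frac{\sqrt q}2+\sum_i\Big(v_iu_i-\frac{\sqrt q}2u_i^2\Big)\le\frac{\sqrt q}2+\frac1{2\sqrt q}\sum_i\{v_i^2-(v_i-J)_+^2\}.$$
By (A.5) and (A.6), the conditional mean of the last sum is
$$\psi N_\alpha-n\mathrm E(v_1-J)_+^2+O(N_\alpha/r^2)+O_p(\sqrt{N_\alpha}).$$
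This proves the first claim. The second follows from Gordan's alternative: $\alpha$ separates exactly when no nonzero $u\ge0$ has $A_\alpha^{\mathrm T}u=0$. □

In particular, $\alpha_0$ separates w.h.p. if $\delta_n\sqrt{p_0}\to-\infty$.

To produce vectors in the kernel, we use the Steiner, Crofton and interlacing formulas [1, 14]. Each closed convex cone $\mathcal C\subseteq[0,\infty)^n$ has an associated integer-valued random variable $V$ with two properties. The squared length $Y$ of the projection of $z$ onto $\mathcal C$ has the mixture law $\chi^2_V$, and
$$\mathrm P(V\ge q+1)\le\mathrm P(\mathcal C\cap\ker G^{\mathrm T}\ne\{0\})\le\mathrm P(V\ge q).\tag{A.8}$$
When $\mathcal C$ depends on $U$, both properties remain true after averaging over $U$. Since $\mathrm P(\chi_q^2\le q)\ge1/2$,
$$\mathrm P(\mathcal C\cap\ker G^{\mathrm T}=\{0\})\le2\,\mathrm P(Y\le q).\tag{A.9}$$

For $x\in[0,1/2]$, $J\ge3$ and a large constant $C_0$, consider the convex cone
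$$\mathcal C(x,J)=\{u\ge0:\ U^{\mathrm T}u=-x\|u\|_1,\ \ N_\alpha\|u\|_\infty\le C_0J\|u\|_1,\ \ \sqrt{N_\alpha}\|u\|\le C_0\|u\|_1\}.$$
Let $\bar v_i=\min(v_i,J)$, and let $e_i$ be the indicator of $\{1\le v_i\le2,\ -2\le U_i\le-1\}$. The sums $\|\bar v\|_1$, $\|\bar v\|^2$ and $\|e\|_1$ have means of order $N_\alpha$, uniformly in $J$. Suppose that each is within a factor of two of its mean, and that $\Xi=x+|U^{\mathrm T}\bar v|/N_\alpha$ is sufficiently small.

Then $u=\bar v+\theta e$ solves $U^{\mathrm T}u=-x\|u\|_1$ for some $|\theta|\le C\Xi\le1/2$, and $u\in\mathcal C(x,J)$. Since $u$ vanishes where $v$ does, the value of $Y$ for this cone satisfies
$$Y\ge2z^{\mathrm T}u-\|u\|^2=\|v\|^2-\|u-v\|^2+2\tau U^{\mathrm T}u\ge\|\bar v\|^2-CN_\alpha(\Xi^2+x).\tag{A.10}$$

### Appendix A.3 Under-fitted models

Put $t_k=n\sqrt{k/s}$. By (A.7), $L_0=o(t_1)$ w.h.p.

**Lemma A.3.** *Suppose that $n\ge(1+\varepsilon)n_1$. There are $c_1,c_2>0$ such that w.h.p. $L_\alpha\ge c_2t_k$ for all $\alpha$ with $k=|\alpha_0\setminus\alpha|\ge1$ and $d|\alpha|\le p_0+c_1t_k$.*

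*Proof.* First let $r\ge r_0$, where $r_0$ is a large constant. Since $\sigma\ge b\sqrt k$, we have $N_\alpha\ge ct_k$ and $\psi N_\alpha\ge(1+\varepsilon)p_0$. For small $c_1$, it follows that $q\le(1-\varepsilon')\psi N_\alpha$ with a constant $\varepsilon'>0$.

Take $x=0$ and a large constant $J$. By (A.5) and (A.6), the means of $\|\bar v\|^2/N_\alpha$ and $U^{\mathrm T}\bar v/N_\alpha$ are within $C(e^{-cJ}+r_0^{-2})$ of $\psi$ and $0$. Bernstein's inequality, applicable by (A.5), puts the four sums used in (A.10) within any fixed small multiple of $N_\alpha$ of their means, except with probability $Ce^{-cN_\alpha}$. On that event $Y>q$.

By (A.9), with probability at least $1-Ce^{-ct_k}$ there is $u\in[0,1/2]^n$ with $A_\alpha^{\mathrm T}u=0$ and $\|u\|_1\ge cN_\alpha$. Then (A.1) gives
$$L_\alpha\ge\sum_iH(u_i)\ge\|u\|_1\ge ct_k.$$
For a given $k$, each model considered differs from $\alpha_0$ in at most $Ct_k/d$ groups. There are thus $e^{o(t_k)}$ such models, and a union bound over them and over $k$ applies.

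Now let $r<r_0$. With probability $1-e^{-cn}$, at least $n/2$ indices have $|x_{i,\alpha}^{\mathrm T}\beta^0_\alpha|\le r_0\sigma$. Given $X_\alpha$, their labels are independent and take each value with probability at least $c$. Any fixed sign pattern therefore makes at least $c'n$ errors, except with probability $e^{-c''n}$. By Sauer's lemma, linear classifiers produce at most $(en/p)^p=e^{o(n)}$ patterns. There are $2^g=e^{o(n)}$ models, and each error costs at least $\log2$. Hence w.h.p. $L_\alpha\ge cn\ge ct_k$ for all these models. □

### Appendix A.4 The true model and the proof of Theorem 4.1

Take $\alpha=\alpha_0$ and consider three cases, in each of which $N\asymp p_0$:

- (I) $\delta_n$ stays in a compact subset of $(0,\infty)$;
- (II) $\delta_n\to0$ and $\delta_n\sqrt{p_0}\to\infty$;
- (III) $\delta_n\sqrt{p_0}$ has a finite limit.

In cases (I) and (II), put $h=c_3\delta_n$ for a small constant $c_3$. In case (III), put $h=(p_0\log p_0)^{-1/2}$. Let $K=\log(1/h)$. Write $\hat u$ for the residual vector of the true-model MLE when it exists.

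**Lemma A.4.** *In each case, w.h.p. either $\alpha_0$ separates or both of the following hold:*

(a) *some $u\in[0,1]^n$ has $G^{\mathrm T}u=0$, $U^{\mathrm T}u=-h\|u\|_1$, $\|u\|_1\ge cN/K$ and $\|u\|\le C\sqrt N/K$;*

(b) *$\|\hat u\|\le C\sqrt N/K$ and $L_0\le CN(\log K)/K$.*

*In cases (I) and (II), w.h.p. there is also a vector as in (a) with $U^{\mathrm T}u=0$ instead, so $\alpha_0$ does not separate.*

*Proof.* (a) Take $J=C'K$ with $C'$ large. By (A.5), the sum $\sum_i(v_i^2+|U_i|v_i)1\{v_i>J\}$ has mean and variance at most $h^2N$. It is therefore at most $hN$ w.h.p. Also $U^{\mathrm T}v=O_p(\sqrt N)$ and $hN\to\infty$. For $x\in\{0,h\}$, (A.10) gives w.h.p.
$$Y\ge\|v\|^2-ChN.\tag{A.11}$$
Moreover, $\|v\|^2=(1+\delta_n)p_0+O_p(\sqrt N)$. In cases (I) and (II), a small $c_3$ thus ensures $Y>q$ w.h.p. By (A.9), the kernel meets both $\mathcal C(0,J)$ and $\mathcal C(h,J)$ nontrivially. Rescaling to $\|u\|_1=N/(C_0J)$ gives the required vectors.

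In case (III), compare $\mathcal C(h,J)$ with the larger cone $\mathcal C^+=\{u\ge0:U^{\mathrm T}u\le0\}$. On $\mathcal C^+$ we have $z^{\mathrm T}u\le v^{\mathrm T}u$, so $Y\le\|v\|^2$ for both cones. Since $hN=o(\sqrt N)$, (A.11) shows that $Y=\|v\|^2+o_p(\sqrt N)$ for both. By (A.6) and Lyapunov's theorem,
$$\frac{Y-\psi_0N}{\sqrt N}\Rightarrow N(0,\psi_4),\qquad\psi_4=\frac{\mathrm E|Z+\tau\xi|^5}{5\sqrt{2\pi}\,\tau}.$$
For real $\mu$, Gaussian integration by parts gives
$$\mathrm E|Z+\mu|^5=4\mathrm E|Z+\mu|^3+\mu\,\mathrm E\{(Z+\mu)|Z+\mu|^3\}\ge4\mathrm E|Z+\mu|^3.$$
Hence $\psi_4\ge12\psi_0/5>2\psi_0$.

The law of $Y$ is $\chi_V^2$, so $V/N\to\psi_0$ in probability. Conditioning on $V$ yields
$$\mathrm Ee^{it(Y-\psi_0N)/\sqrt N}=e^{-\psi_0t^2}\,\mathrm Ee^{it(V-\psi_0N)/\sqrt N}+o(1).$$
For both cones, $(V-\psi_0N)/\sqrt N$ therefore tends to the nondegenerate law $N(0,\psi_4-2\psi_0)$. By (A.8), their probabilities of meeting the kernel have the same limit. The two events are nested. Thus w.h.p. the kernel either meets $\mathcal C(h,J)$ or misses $\mathcal C^+$. The first alternative gives (a), and the second implies that $\alpha_0$ separates.

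(b) In case (I), $K$ is bounded and $\|\hat u\|^2\le L_0\le CN$. In the other cases, let $\bar\delta=\max(\delta_n,p_0^{-1/2})$ and $J'=(\tau/2)\log(1/\bar\delta)\asymp K$. The logistic tail gives
$$n\mathrm E(v_1-J')_+^2\ge n\,\mathrm P(z_1\ge1)\,\mathrm P(U_1\le-J'/\tau)\ge cN\sqrt{\bar\delta}.$$
This dominates $|\delta_n|p_0+\sqrt N$. Since $A_{\alpha_0}^{\mathrm T}\hat u=0$ and $\|\hat u\|_\infty\le1$, Lemma A.2 gives $\|\hat u\|\le C\sqrt N/K$. By (A.7),
$$\|\hat u\|_1=\sum_i\hat u_i(1-U_i)\le C\sqrt N\|\hat u\|\le CN/K.$$
Equality in (A.1) at the MLE gives $L_0=\sum_iH(\hat u_i)$. Also $H(u)\le e^{-t}+ut$ for every $t$. Taking $t=\log K+U_i/8$ in the $i$-th term yields
$$L_0\le K^{-1}\sum_ie^{-U_i/8}+\|\hat u\|_1\log K\le CN(\log K)/K.\qquad\square$$

*Proof of Theorem 4.1.* We are in case (II), where $(\log K)/K\asymp\varphi_n$. The upper bound is Lemma A.4(b). For the lower bound, take the vector in that lemma with $U^{\mathrm T}u=0$. By (A.1) and Jensen's inequality,
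$$L_0\ge\sum_iu_i\log\frac1{u_i}\ge\|u\|_1\log\frac{\|u\|_1}{\|u\|^2}\ge\frac{cN\log K}K.$$
Finally, the model $\alpha_0\cup T$ has $q+1\ge(1+2\delta_n)p_0$, so it separates w.h.p. by Lemma A.2. □

### Appendix A.5 Over-fitted models

For a nonempty set $T$ of irrelevant groups, put $l=|T|$ and $\Gamma_T=L_0-L_{\alpha_0\cup T}$.

**Lemma A.5.** *W.h.p., uniformly in $T$:*

(a) *$\Gamma_T\le Cld$ if $\liminf\delta_n>0$;*

(b) *$\Gamma_T\le Cld\,\omega_n^*$ in case (II);*

(c) *$\Gamma_T=o(ln/s)$, with no assumption on $\delta_n$.*

*Proof.* If $\alpha_0$ separates, then $\Gamma_T=0$, so only the complementary event matters. Let $m=p_0+ld$. Write vectors supported in $\alpha_0\cup T$ as $t\beta^0+w$ with $w\perp\beta^0$. Let $(t,w)$ minimize $L$ over $t\in\mathbb R$ and $\|w\|\le n$. This minimizer exists and is unique when $U$ has entries of both signs, which holds w.h.p.

The law of $w$ is rotation invariant in its $(m-1)$-dimensional space, because that of $G$ is. Its part $w_T$ in the groups $T$ therefore satisfies
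$$\|w_T\|\le4\|w\|\sqrt{ld/m},\tag{A.12}$$
except with probability $2e^{-cld}$. By a union bound, (A.12) holds w.h.p. for all $T$.

The irrelevant columns are independent of $(y,X_{\alpha_0})$. For any vector $u$ determined by $(y,X_{\alpha_0})$, w.h.p.
$$\|A_T^{\mathrm T}u\|\le2\sqrt{ld}\,\|u\|\quad\text{for all }T.\tag{A.13}$$
If $\|w\|<n$, the minimizer is the MLE. Convexity of $L$ at the true-model MLE then gives
$$\Gamma_T\le\hat u^{\mathrm T}A_Tw_T\le8\,ld\,\|\hat u\|\,\|w\|/\sqrt m.\tag{A.14}$$

*Step 1. Suppose that $N\ge C_1p_0$ for a large constant $C_1$.* We use [4, Theorem 1] in the following form. For a universal $C$, if $n\ge CRm$, then with probability at least $1-e^{-m}$ the MLE in a correct $m$-dimensional Gaussian logistic model with $R\ge e$ exists and has excess logistic risk at most $Cm/n$.

By Pinsker's inequality, restricted to the event $|x^{\mathrm T}\beta^0|\le1$, the excess risk of $t\beta^0+w$ is at least $c\min(1,\|w\|^2)/R$. Hence w.h.p. $\|w\|^2\le Cm/N$ for all $T$ with $m\le2N/C_1$. Since $\|\hat u\|^2\le L_0\le CN$, (A.14) gives $\Gamma_T\le Cld$. For the remaining $T$, we have $ld\ge N/C_1$, so $\Gamma_T\le L_0\le Cld$.

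*Step 2. Suppose that one of the cases (I)–(III) holds.* We claim that
$$\Gamma_T\le Cld\,\frac{\log K}{Kh}.\tag{A.15}$$
Let $c_4$ be a small constant. If $ld>c_4hN$, the claim follows from Lemma A.4(b). Assume therefore that $ld\le c_4hN$, so that $m\le2p_0$.

Let $I=\{i:0\le U_i\le Q\}$. For a large constant $Q$, w.h.p. $|I|\ge800p_0$. Let $G_i$ be the rows of $G$ for the model $\alpha_0\cup T$. Symmetrization, contraction and Gaussian concentration give
$$\min_{\|w'\|=1}\sum_{i\in I}(-G_i^{\mathrm T}w')_+\ge\frac{|I|}{\sqrt{2\pi}}-2\sqrt{m|I|}-\frac{|I|}{10}\ge\frac{|I|}{10},$$
except with conditional probability $e^{-|I|/200}$. This holds w.h.p. for all the $e^{o(p_0)}$ sets considered. Let $\tilde L$ be the loss at $(t,w)$. Since $f(x)\ge(-x)_+$, we obtain
$$\|w\|\le C(t_++\tilde L/N).$$

Next take $u$ from Lemma A.4(a), chosen as a function of $(y,X_{\alpha_0})$. By (A.1), (A.12) and (A.13),
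$$\tilde L\ge th\|u\|_1-u^{\mathrm T}A_Tw_T\ge th\|u\|_1-Cld\|w\|/K.$$
The last two displays imply
$$\|w\|\le\frac{CK\tilde L}{hN}+\frac{Cld}{hN}\|w\|.$$
For small $c_4$, the last term can be absorbed. As $\tilde L\le L(\beta^0)\le CN$, we get $\|w\|\le CK/h<n$. The minimizer is thus the MLE, and $\tilde L\le L_0$. Lemma A.4(b) now improves the bound to $\|w\|\le C(\log K)/h$. Substituting this and the bound on $\|\hat u\|$ in (A.14) proves (A.15).

Part (a) follows from Step 1 and case (I). In case (II), (A.15) and $\Gamma_T\le L_0$ give $\Gamma_T\le Cld\,\varphi_n\min(1/\delta_n,s)$, which proves (b).

For (c), in cases (II) and (III) we have $(\log K)/(Kh)=o(\sqrt{p_0})$ and $n/s\asymp d\sqrt{p_0}$. If $\liminf\delta_n>0$, use (a). If $\delta_n\sqrt{p_0}\to-\infty$, then $\alpha_0$ separates w.h.p. Every subsequence has a further subsequence of one of these types. □

**Lemma A.6.** *Suppose that $n\ge(1+\varepsilon)n_1$ and $\omega_n=o(n/p_0)$. W.h.p.,*
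$$2L_\alpha+\omega_nd|\alpha|>2L_0+\omega_np_0\tag{A.16}$$
*for every $\alpha$ with $|\alpha|<s$. If, in addition, w.h.p. $\Gamma_T<\omega_n|T|d/4$ for all nonempty $T$, then w.h.p. (A.16) holds for every $\alpha\ne\alpha_0$.*

*Proof.* Let $k=|\alpha_0\setminus\alpha|$, $T=\alpha\setminus\alpha_0$ and $l=|T|$. Suppose first that $l<2k$, which includes the case $|\alpha|<s$. Then $d|\alpha|\le p_0+kd=p_0+o(t_k)$. Lemma A.3 gives $L_\alpha\ge c_2t_k$, while $L_0+\omega_nkd=o(t_k)$. If $l\ge2k$, use $L_\alpha\ge L_0-\Gamma_T$ and $|\alpha|-s\ge l/2$. □

### Appendix A.6 Proofs of Lemma 3.2 and Theorems 3.3–3.4

*Proof of Lemma 3.2.* (a) Choose $\eta\le\min(\eta_0,c_2/2,c_2^2/8)$. Write $P=P_\lambda$, so that $P\ge c'n/s$. By (A.3),
$$\hat L/2+P(|\hat\alpha|-s)\le L_0.\tag{A.17}$$
Thus $d|\hat\alpha|\le p_0+C\sqrt{p_0}$. Since $t_1\ge cp_0$, Lemma A.3 applies if $k=|\alpha_0\setminus\hat\alpha|\ge1$.

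In that case $\sqrt{k/s}\le\eta/c_2$. Hence $|\hat\alpha|\ge s/2$, and (A.3) gives $P\le2n/s$. Now (A.17) yields
$$c_2t_k/2\le L_0+2nk/s\le L_0+c_2t_k/4,$$
which contradicts $L_0=o(t_1)$.

Therefore $\hat\alpha=\alpha_0\cup T$ for a set $T$ of irrelevant groups, and $\hat L\le2L_0\le CN$. By (A.2),
$$D\le C(p_0/R+n\log n/R^2)=o(n/s).$$
Here we used $n/s\ge c\sqrt{p_0d}$ and $\log n=o(d)$. If $T$ is nonempty, then $\hat F\le L_0+sP$ and Lemma A.5(c) give $|T|P\le\Gamma_T+D=o(|T|n/s)$, a contradiction.

(b) At $\lambda_*$, we have $\hat L\le L_0+n\bar ac_*^2/2\le\eta n$ for small $c_*$. By (a), $\hat\alpha=\alpha_0$ and $\hat L\le2L_0$. A fit at infinity has $\hat L=L_0=0$.

Suppose that a finite fit has $\|\hat\beta_j\|<a\sqrt d\lambda_*$ for some $j\in\alpha_0$. The function $\sqrt f$ is $1/2$-Lipschitz, so deleting this group gives
$$L_{\alpha_0\setminus\{j\}}\le2\hat L+\|A_j\hat\beta_j\|^2/2\le4L_0+a^2c_*^2n/s.$$
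For small $c_*$, this contradicts Lemma A.3. Hence $\rho'$ vanishes at every selected group, and the fit is the true-model MLE. □

*Proof of Theorem 3.3.* Put $\omega_n=2\nu\log(1/\lambda_*)\asymp\log n$. By Lemma 3.2(b), the fit at $\lambda_*$ has the true support and criterion value
$$E_*=2L_0+\omega_np_0=o(n).$$
Fix a large constant $B$. By Lemma 3.2(a), fits with a wrong support and $\lambda\ge e^{-B}\lambda_*$ have criterion value above $2\eta n>E_*$. For smaller $\lambda$,
$$\mathrm{ERIC}_\nu\ge2L_{\hat\alpha}+(\omega_n+2\nu B)d|\hat\alpha|.$$
If $\delta_n\ge1$, Lemmas A.5(a) and A.6 show that this exceeds $E_*$ whenever $\hat\alpha\ne\alpha_0$. If $\delta_n<1$, then $L_0\le Cp_0$ by (A.7). Choosing $B>C/\nu$ excludes all fits with $|\hat\alpha|\ge s$ in this range, and Lemma A.6 excludes those with $|\hat\alpha|<s$. □

*Proof of Theorem 3.4.* The hypothesis and $p_0=o(n)$ force $s\to\infty$. Let $\alpha$ be $\alpha_0$ without a group of norm $b$. Then $r\to\infty$, $q\sim p_0$ and $\psi N_\alpha\le(1-\varepsilon+o(1))p_0$. By Lemma A.2, $\alpha$ separates w.h.p., so $\hat F\le(s-1)P_\lambda$ for all $\lambda$.

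By (A.3), every fit with $\hat L\le\eta_0n$ has $|\hat\alpha|<s$. Fits with the true support therefore have loss above $\eta_0n$. A fit at $\lambda=n^{-1/2}$ has loss $O(p_0)$, fewer than $s$ groups, and ERIC value $O(p_0\log n)=o(n)$. It beats them under ERIC and under every GIC.

If $\bar a\le4.8$, (A.4) gives $D\le(1+o(1))\,0.41\,\bar a\hat L/2\le\hat L$ for every fit. Then $P_\lambda|\hat\alpha|\le\hat F\le(s-1)P_\lambda$. □

### Appendix A.7 Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.4

*Proof of Theorem 4.2.* Here $n\sim n_0\gg n_1$. Part (b) follows from Lemmas 3.2(b), A.5(b) and A.6.

For (a), let $l_0=\lceil2\delta_ns\rceil\le s$. By Theorem 4.1, some model with $s+l_0$ groups separates w.h.p. We have $\omega_n\le c/\delta_n=o(\sqrt{p_0})=o(n/p_0)$, so we can choose $\lambda\in(0,1]$ with $P=P_\lambda=\omega_nd/2$. At this value $\hat F\le(s+l_0)P=o(n)$, and (A.3) gives
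$$\hat L/2+P|\hat\alpha|\le(s+l_0)P.$$
Also $Pl_0\le\omega_np_0(\delta_n+1/s)\le cp_0\varphi_n$. For small $c$, Theorem 4.1 gives $Pl_0<L_0/2$.

If $|\hat\alpha|<s$, put $k=|\alpha_0\setminus\hat\alpha|$. Then $\hat L\le2P(l_0+k)=o(t_k)$, contrary to Lemma A.3. Hence $|\hat\alpha|\ge s$ and $\hat L\le2Pl_0$. The criterion value of this fit is
$$2\hat L+2P|\hat\alpha|\le\omega_np_0+4Pl_0<\omega_np_0+2L_0.$$
Every fit with support $\alpha_0$ has value at least $\omega_np_0+2L_0$, so the criterion fails. □

*Proof of Corollary 4.3.* In (a), $\alpha_0$ separates w.h.p., so all $\Gamma_T$ vanish. If $\liminf\delta_n>0$, then $\Gamma_T\le C|T|d$ by Lemma A.5(a). In both cases BIC succeeds by Lemmas 3.2(b) and A.6.

The remaining case is (II), where $s\asymp n^{2/3}/d$ grows polynomially. The function $\log\log(1/\delta)/\{\delta\log(1/\delta)\}$ is decreasing for small $\delta$. At $\delta=t\delta_n^*$, with $t>0$ fixed, it is asymptotic to $(\log n)/t$. Since $s\varphi_n\gg\log n$, Theorem 4.2 gives (b) and (c). □

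*Proof of Theorem 4.4.* (a) The claim for ERIC is Theorem 3.3. For GIC we use two parameters, each with equal group norms.

The first has $s=\lfloor c(n/d)^{2/3}\rfloor$. It belongs to $\mathcal B_n$ for small $c$, and $s\le g$ by the condition on $\kappa_1$. W.h.p. the fit at $\lambda=1$ is empty. Indeed, $P_1>n\log2$ excludes fits at infinity and groups of norm at least $a\sqrt d$. For all other $\beta$, convexity of $L$ and concavity of $\rho$ give
$$F_1(\beta)\ge L(0)-n\|\beta\|+n\sqrt d\,\|\beta\|/2.$$
The empty fit has criterion value $2n\log2$. It beats every fit with the true support if $\omega_n>C(n/d)^{1/3}$ for a large constant $C$.

The second parameter has $\delta_n=n^{-1/3}\log n$. It exists because we can choose $s\asymp n^{2/3}/d\to\infty$ and then adjust the common group norm within $[M_1\sqrt d,M_2\sqrt d]$. It belongs to $\mathcal B_n$ and satisfies the hypotheses of Theorem 4.2. Since $0<\kappa_2<1/2$,
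$$\omega_n^*\ge\frac c{\log n}\min\Big\{\frac{n^{1/3}}{\log n},\frac{n^{2/3}}d\Big\}\gg(n/d)^{1/3}.$$
The criterion therefore fails w.h.p. if $\omega_n\le C(n/d)^{1/3}$. For each $n$, choose the parameter that corresponds to the size of $\omega_n$.

(b) On $\mathcal B_n$ we have $p_0\le Cn^{2/3}d^{1/3}$, so $\omega_n=o(n/p_0)$. If $\delta_n\ge1$, Lemma A.5(a) gives $\Gamma_T=o(\omega_n|T|d)$. If $\delta_n<1$, then $N\le Cp_0\le C(n/N)^2$. Consequently
$$\Gamma_T\le L_0\le Cn^{2/3}=o(\omega_nd),$$
because $\kappa_2>1/2$. In both cases, Lemmas 3.2(b) and A.6 show that the criterion succeeds w.h.p. □
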